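\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{problem}{Problem $\mathbf{(P)}$}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title[Existence for delayed Herglotz problems]{Existence of minimizers
for delayed problems of Herglotz type: Legendre condition and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the existence of minimizers for Herglotz problems with one time delay,
when the kinetic energy is a quadratic form with constant coefficients and the
friction $-\partial L/\partial z$ varies in an interval. We find the exact
Legendre condition. For the usual boundary conditions and arbitrary friction
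in the interval, it reduces to one linear matrix inequality. Our main result is
that, for a fixed smooth friction term, no algorithm can decide from the kinetic
energy whether a minimizer exists for every initial time. If a terminal segment
is prescribed, this holds for autonomous analytic Lagrangians. Without the delay,
or with constant friction, the Legendre condition is decidable.
\end{abstract}

\maketitle


\section{Introduction}

In the variational principle of Herglotz \cite{Herglotz}, the quantity to be
minimized is the final value $z(b)$ of the solution of $\dot z=L(t,x,\dot x,z)$.
The dependence on $z$ accounts for dissipation: for $L=\dot x^2/2-\kappa z$ the
extremals satisfy $\ddot x+\kappa\dot x=0$. We therefore call
$-\partial L/\partial z$ the \emph{friction}. Noether's theorem was extended to
this principle in \cite{GG}. Tonelli's existence theorem was extended in
\cite{CWY,CJWY}, under the classical assumption of convexity in $\dot x$,
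in which the friction plays no part.

Santos, Martins and Torres \cite{SMT} introduced a time delay $\tau$ into the
principle and obtained Euler--Lagrange, DuBois--Reymond and Noether theorems;
see also \cite{FT,SMT2,SMT3}. Their Euler--Lagrange equation has a new feature.
The multiplier $\lambda(t)=\exp(-\int_a^t\partial L/\partial z)$, which cancels
when $\tau=0$, now occurs at both $t$ and $t+\tau$, and the ratio of the two
values enters the terms of highest order. This suggests a question.
\emph{For which kinetic energies does the delayed problem have a minimizer,
and can one find out by testing constant frictions?}

We consider this question for the simplest kinetic energies, which include
that of the example in \cite{SMT}. We fix a final time $b$, a delay $\tau>0$
and real numbers $\kappa_1\le\kappa_2$, and we put
\[
\rho_1=e^{\kappa_1\tau},\qquad \rho_2=e^{\kappa_2\tau}.
\]

\begin{problem}
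Given $a<b-\tau$, $\delta\in H^1([a-\tau,a],\R^n)$, $\beta\in\R^n$ and
$\gamma\in\R$, minimize $z(b)$ among the functions $x\in H^1([a-\tau,b],\R^n)$
with $x=\delta$ on $[a-\tau,a]$ and $x(b)=\beta$, where
\begin{equation}
\label{eq:z}
\dot z(t)=W\bigl(\dot x(t),\dot x(t-\tau)\bigr)
+f\bigl(t,x(t),x(t-\tau),z(t)\bigr),\qquad z(a)=\gamma .
\end{equation}
We assume that:
\begin{description}
\item[$(H1)$] $W$ is a real quadratic form on $\R^n\times\R^n$, possibly indefinite;
\item[$(H2)$] $f$ is of class $C^1$, $f(\cdot,\cdot,\cdot,0)$ is bounded, and
$\kappa_1\le-\partial f/\partial z\le\kappa_2$.
\end{description}
\end{problem}

We denote by $(P_0)$ the special case of $(P)$ in which the friction equals
$\kappa_1$ for $t\ge b-3\tau$. We denote by $(Q)$ the problem in which, instead
of the point $x(b)$, an $H^1$ segment of $x$ is prescribed on $[b-\tau,b]$,
as in the damping problem for systems with delay \cite{AS,Sk}.
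Two model friction terms will be used:
\begin{align*}
f_*(z)&=-\kappa_1z-(\kappa_2-\kappa_1)\log(1+e^z),\\
f_0(t,z)&=-\kappa_1z-(\kappa_2-\kappa_1)\phi(t)\log(1+e^z).
\end{align*}
Here $\phi:\R\to[0,1]$ is a fixed smooth function, equal to $1$ for
$t\le b-4\tau$ and to $0$ for $t\ge b-3\tau$. Thus $(P)$ with $f=f_0$ is an
instance of $(P_0)$.

The closest earlier work concerns Lagrangians that do not depend on $z$.
Pointwise necessary conditions of Legendre or Weierstrass type are given in
\cite{Hughes,MMH}. Quadratic functionals with shifted derivatives were studied by
Kamenskii, Myshkis and Skubachevskii \cite{KMS,Sk}, and their coercivity is
read from finite matrices obtained by cutting the interval into pieces of length
$\tau$; see also \cite{Guinn}. We use the same device. In the Herglotz problem,
however, the matrices depend on the multiplier, and so on the unknown trajectory.
We know of no previous existence theory for Herglotz problems with delayed velocity.

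We show that testing constant frictions is enough for $(P)$ when all $f$
satisfying $(H2)$ are allowed, and for $(Q)$ when $n=1$. It is not enough for
$(Q)$ when $n=2$. For $(P_0)$ and $(Q)$ with $n\ge90$ there is no algorithmic test
of any kind, whenever $\rho_1<\rho_2$ are rational, however close they are.
Reductions from problems on matrix products are a standard source of undecidability
for switched systems \cite{BT1,BT2}; see \cite{Lofberg} for a recent undecidability
result in constrained control. Problem \eqref{eq:z} has no switching signal,
no inequality constraint and no variable coefficient in $W$. The main point of our
proof is that the Herglotz multiplier can itself switch between any two quadratic forms.

Section~\ref{sec:review} recalls two known results. Section~\ref{sec:main}
contains the existence theorem (Theorem~\ref{thm:exist}), the cases where constant
frictions decide (Theorems~\ref{thm:P} and \ref{thm:scalar}), and the undecidability
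result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
Examples are given in Section~\ref{sec:ex}.


\section{Review of the delayed Euler--Lagrange equation and of matrix products}
\label{sec:review}

The first result only motivates our definitions. We write $\partial_iL(t)$ for the
derivative of $L$ in its $i$th argument at
$(t,x(t),\dot x(t),x(t-\tau),\dot x(t-\tau),z(t))$.

\begin{theorem}[Euler--Lagrange equation \cite{SMT}]
Let $L$ be of class $C^1$, with $\partial_2L,\dots,\partial_6L$ differentiable
along $C^2$ trajectories, and let $x$ be a $C^2$ extremizer of $z(b)$, where
$\dot z=L$, under the boundary conditions of $(P)$. Put
$\lambda(t)=\exp(-\int_a^t\partial_6L)$. Then
\[
\frac{d}{dt}\bigl[\lambda(t)\partial_3L(t)+\lambda(t+\tau)\partial_5L(t+\tau)\bigr]
=\lambda(t)\partial_2L(t)+\lambda(t+\tau)\partial_4L(t+\tau)
\]
on $[a,b-\tau]$. On $[b-\tau,b]$ the equation holds without the terms at $t+\tau$.
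\end{theorem}

\begin{definition}[Corner zero]
Two square matrices $X_1,X_2$ have a corner zero if the $(1,1)$ entry of some
product $X_{i_m}\cdots X_{i_1}$, with $m\ge1$ and $i_1,\dots,i_m\in\{1,2\}$, is zero.
\end{definition}

\begin{theorem}[Cassaigne, Halava, Harju and Nicolas \cite{CHHN}]
\label{thm:corner}
No algorithm decides whether two given $9\times9$ integer matrices have a corner zero.
\end{theorem}


\section{Main results}
\label{sec:main}

A function $x\in H^1$ is \emph{admissible} if it satisfies the boundary conditions
of the problem considered. An \emph{admissible variation} is a difference of two
admissible functions. The right-hand side of \eqref{eq:z} is integrable in $t$ and
globally Lipschitz in $z$, so \eqref{eq:z} has a unique absolutely continuous
solution $z_x$ on $[a,b]$. We write
\[
W[x](t):=W\bigl(\dot x(t),\dot x(t-\tau)\bigr).
\]

\begin{definition}[Test pairs]
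For $N\ge1$, positive ratios $r=(r_1,\dots,r_{N-1})$ and
$v=(v_1,\dots,v_N)\in(\R^n)^N$, put $v_0=0$ and
\[
J(r,v)=\sum_{k=1}^N\mu_kW(v_k,v_{k-1}),\qquad \mu_1=1,\quad\mu_{k+1}=r_k\mu_k .
\]
We call $(r,v)$ a test pair of length $N$ for $(P)$ if all $r_k\in[\rho_1,\rho_2]$.
Such a pair is a test pair for $(P_0)$ if $r_k=\rho_1$ whenever $k\ge N-2$,
and a test pair for $(Q)$ if $v_N=0$.
\end{definition}

\begin{definition}[Legendre condition]
The form $W$ satisfies the Legendre condition for one of the three problems if
$J(r,v)\ge0$ for all its test pairs, of all lengths. The condition is strict
if moreover $J(r,v)>0$ whenever $v\ne0$.
\end{definition}

\begin{remark}
\label{rem:vertex}
The function $J$ is affine in each $r_k$ separately. Hence both conditions need
only be checked for ratios $r_k\in\{\rho_1,\rho_2\}$.
\end{remark}

\begin{theorem}[Existence and nonexistence of minimizers]
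\label{thm:exist}
Consider any of the problems $(P)$, $(P_0)$ and $(Q)$.
\begin{enumerate}
\item[(i)] Under the Legendre condition, $x\mapsto z_x(b)$ is sequentially weakly
lower semicontinuous on the admissible set. If $f=f(t,z)$ and the boundary data
of $x$ vanish, then $x\equiv0$ is a minimizer.
\item[(ii)] Under the strict condition, a minimizer exists for every $f$, every $a$
and all data. In the special case described in {\rm(i)}, $x\equiv0$ is the only one.
\item[(iii)] Suppose that a test pair of length $N$ for $(P)$, or for $(Q)$, has
$J<0$. Then, for that problem with $f=f_*$, $b-a\ge N\tau$ and any data, $z_x(b)$ is
neither bounded below nor sequentially weakly lower semicontinuous. If the pair is a
test pair for $(Q)$, the same holds for $(P)$ with $f=f_0$ and $b-a\ge(N+4)\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call $\lambda(t)=\exp\int_a^tc$ a multiplier if $c:[a,b]\to[\kappa_1,\kappa_2]$ is
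measurable and, in the case of $(P_0)$, $c=\kappa_1$ for $t\ge b-3\tau$.
Multipliers are equi-Lipschitz and lie between two positive constants.

For $s\in(a,a+\tau)$ let $t_k=s+(k-1)\tau$, and let $N(s)$ be the index with
$t_{N(s)}\in(b-\tau,b]$. If $\eta$ is an admissible variation, then
\[
\int_a^b\lambda W[\eta]\,dt=\int_a^{a+\tau}\lambda(s)J\bigl(r(s),v(s)\bigr)\,ds,
\qquad r_k(s)=\frac{\lambda(t_{k+1})}{\lambda(t_k)},\quad v_k(s)=\dot\eta(t_k),
\]
and $(r(s),v(s))$ is a test pair of length $N(s)$ for almost every $s$.
Thus the Legendre condition gives
\begin{equation}
\label{eq:coercive}
\int_a^b\lambda W[\eta]\,dt\ge\varepsilon\|\dot\eta\|_{L^2}^2
\end{equation}
with $\varepsilon=0$. The strict condition gives \eqref{eq:coercive} with some
$\varepsilon>0$ independent of $\lambda$ and $\eta$, because $N(s)$ is bounded
and the ratios range over a compact set.

Let $x$ and $y=x+\eta$ be admissible, and take
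\[
c(t)=-\int_0^1\frac{\partial f}{\partial z}
\bigl(t,y(t),y(t-\tau),z_x(t)+\sigma(z_y(t)-z_x(t))\bigr)\,d\sigma .
\]
Subtracting the equations for $z_y$ and $z_x$, and using the corresponding
multiplier as an integrating factor, we obtain
\begin{equation}
\label{eq:compare}
\lambda(b)\bigl(z_y(b)-z_x(b)\bigr)
=\int_a^b\lambda\bigl(W[\eta]+2W[x,\eta]+\Delta\bigr)\,dt .
\end{equation}
Here $W[x,\eta]$ is the symmetric bilinear expression associated with $W[\cdot]$, and
\[
\Delta(t)=f\bigl(t,y(t),y(t-\tau),z_x(t)\bigr)-f\bigl(t,x(t),x(t-\tau),z_x(t)\bigr).
\]

(i) Let $\eta_j\rightharpoonup0$ in $H^1$. Then $\eta_j\to0$ uniformly, and so
$\Delta_j\to0$ uniformly. The multipliers form a precompact subset of $C([a,b])$,
so the integral of the bilinear term tends to zero as well. By \eqref{eq:coercive}
and \eqref{eq:compare}, $\liminf z_{x+\eta_j}(b)\ge z_x(b)$.
If $x\equiv0$ and $f=f(t,z)$, then only $W[\eta]$ remains in \eqref{eq:compare}.
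This proves that $x\equiv0$ is a minimizer, and the only one if $\varepsilon>0$.

(ii) Fix an admissible $x$. By $(H2)$, $\Delta$ is bounded independently of $\eta$.
The right-hand side of \eqref{eq:compare} is therefore at least
$\varepsilon\|\dot\eta\|_{L^2}^2-C(1+\|\dot\eta\|_{L^2})$. Minimizing sequences are
thus bounded in $H^1$. The admissible set is weakly closed, so (i) gives a minimizer.

(iii) Let $J(r,v)<0$. Choose points $t_k=t_1+(k-1)\tau$ with $t_N=b-\tau/2$ if
$f=f_*$, and with $t_N=b-9\tau/2$ if $f=f_0$. In both cases $a\le t_1-\tau/2$.
Let $c=\tau^{-1}\log r_k$ on $(t_k,t_{k+1})$ for $1\le k<N$, let $c=\kappa_1$
elsewhere, and let $\lambda=\exp\int_a^tc$. Since $\log(1+e^z)\ge\sigma z$ for all
$\sigma\in[0,1]$, we have $f\le-c(t)z$. Hence every admissible $y$ satisfies
\begin{equation}
\label{eq:upper}
\lambda(b)z_y(b)\le\gamma+\int_a^b\lambda W[y]\,dt .
\end{equation}
The continuous function $g(s)=\sum_{k=1}^N\lambda(t_k+s)W(v_k,v_{k-1})$ has
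$g(0)=\lambda(t_1)J(r,v)<0$. Take a nonzero $\psi\in C_c^\infty(-\tau/2,\tau/2)$
supported where $g<0$, and put
\[
\psi_j(s)=j^{-1}\psi(s)\sin js,\qquad \eta_j(t)=\sum_{k=1}^Nv_k\psi_j(t-t_k).
\]
These are smooth admissible variations, $\eta_j\rightharpoonup0$, and
\[
\int_a^b\lambda W[\eta_j]\,dt=\int\dot\psi_j^2\,g\,ds\longrightarrow
\frac12\int\psi^2g\,ds<0 .
\]
There is no term with $k=N+1$, because either $t_{N+1}-\tau/2=b$ or $v_N=0$.
For any admissible $x$ and any $\Lambda>0$, \eqref{eq:upper} gives
\[
\limsup_{j\to\infty}\lambda(b)z_{x+\Lambda\eta_j}(b)
\le\gamma+\int_a^b\lambda W[x]\,dt+\frac{\Lambda^2}2\int\psi^2g\,ds .
\]
Both assertions follow by taking $\Lambda$ large.
\end{proof}

For $(P)$ and $(Q)$, the Legendre condition is therefore equivalent to lower
semicontinuity for all $f$ and all $a$. We now ask whether it can be checked.
For $(P)$, only the largest friction matters. The form $S$ below is the
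required supply of Willems's theory of dissipative systems \cite{Willems}.

\begin{theorem}[The largest friction decides problem $(P)$]
\label{thm:P}
The following are equivalent:
\begin{enumerate}
\item[(a)] $W$ satisfies the Legendre condition for $(P)$;
\item[(b)] $J(r,v)\ge0$ for all $N$ and $v$ when $r=(\rho_2,\dots,\rho_2)$;
\item[(c)] there is a quadratic form $S\ge0$ on $\R^n$ such that
$W(p,q)\ge\rho_2S(p)-S(q)$ for all $p,q\in\R^n$.
\end{enumerate}
The strict versions of {\rm(a)} and {\rm(b)} are also equivalent.
\end{theorem}

\begin{proof}
Let $J_m(v)=\sum_{k=1}^m\rho_2^{k-1}W(v_k,v_{k-1})$. If $0<r_k\le\rho_2$ for all $k$,
then $\sigma_k=\mu_k\rho_2^{1-k}$ is positive and nonincreasing, and summation by
parts gives
\begin{equation}
\label{eq:abel}
J(r,v)=\sigma_NJ_N(v)+\sum_{m=1}^{N-1}(\sigma_m-\sigma_{m+1})J_m(v).
\end{equation}
So (b) implies (a), in both versions, and the converse is trivial. Under (c),
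telescoping gives $J_N(v)\ge\rho_2^NS(v_N)\ge0$. Under (b), define
$S_N(p)=\rho_2^{-N}\inf\{J_N(v):v_N=p\}$. As a partial infimum of a nonnegative
quadratic form, $S_N$ is a nonnegative quadratic form. Placing a zero vector
in front of $v$ shows that $S_{N+1}\le S_N$, and appending $p$ shows that
$\rho_2S_{N+1}(p)\le S_N(q)+W(p,q)$. Hence $S=\lim S_N$ satisfies (c).
\end{proof}

In the scalar case, which is the one written out in \cite{SMT}, the answer is
explicit for both boundary conditions.

\begin{theorem}[The scalar case]
\label{thm:scalar}
Let $n=1$ and $W(p,q)=Ap^2+2Bpq+Cq^2$. Put $I=[0,\rho_2]$ for $(P)$ and
$I=[\rho_1,\rho_2]$ for $(Q)$. The Legendre condition holds if and only if
\begin{equation}
\label{eq:scalar}
A+C\rho\ge2|B|\sqrt\rho\qquad\text{for all }\rho\in I .
\end{equation}
If it holds and $B\ne0$, then it is strict.
\end{theorem}

\begin{proof}
Write $B=\epsilon|B|$ with $\epsilon=\pm1$. Given a positive $\rho\in I$, take
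$r_k=\rho$ and $v_k=(-\epsilon)^k\rho^{-(k-1)/2}$ for $1\le k<N$, and $v_N=0$.
For $N\ge2$,
\[
J(r,v)=(N-1)(A+C\rho)-2(N-2)|B|\sqrt\rho .
\]
The Legendre condition makes this nonnegative; for $(P)$ we use \eqref{eq:abel}.
Letting $N\to\infty$ gives \eqref{eq:scalar}, the case $\rho=0$ following by continuity.

Conversely, assume \eqref{eq:scalar} and $B\ne0$. The function
$A+C\rho-2|B|\sqrt\rho$ attains its minimum over $I$ at a point $\theta^2$ with
$\theta>0$, since its slope at $0$ is $-\infty$. Its tangent line there is
$A'+C'\rho$, where $A'=A-|B|\theta$ and $C'=C-|B|/\theta$. By minimality and
\eqref{eq:scalar}, this line is nonnegative on $I$. Completing the square,
\[
J(r,v)=\sum_{k=1}^{N-1}\mu_k(A'+C'r_k)v_k^2+\mu_NA'v_N^2
+\frac{|B|}\theta\sum_{k=1}^N\mu_k(\theta v_k+\epsilon v_{k-1})^2 .
\]
All terms are nonnegative, because either $0\in I$ or $v_N=0$. As $v_0=0$, the last
sum vanishes only for $v=0$. If $B=0$, the formula holds with $A'=A$, $C'=C$ and
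without the last sum.
\end{proof}

We turn to the main result. Until the end of its proof, $\rho_1<\rho_2$ are rational
and $X_1,X_2$ are $9\times9$ integer matrices. We denote the coordinates of
$y\in\R^{10}$ by $y^{(1)},\dots,y^{(10)}$, and we put
\[
\mathbf e=(1,0,\dots,0,1),\qquad Y_0=\mathrm{Id},\qquad
Y_i=\operatorname{diag}(X_i,1)\quad(i=1,2).
\]
Choose a rational $\theta>0$ such that the Euclidean operator norms satisfy
$\|\theta Y_i\|^2\le1/(2\rho_2)$ for $i=0,1,2$.
Define five quadratic forms on $\R^{10}\times\R^{10}$ by
\begin{align*}
T_i(y,w)&=|y-\theta Y_iw|^2\qquad(i=0,1,2),\\
R(y,w)&=|y-y^{(10)}\mathbf e|^2+\Gamma(w),\qquad
\Gamma(w)=\frac{3(w^{(1)})^2-(w^{(10)})^2}{16\rho_2},\\
D(y,w)&=9|y|^2+|w|^2/\rho_2 .
\end{align*}
The form $T_i$ penalizes errors in a multiplication by $\theta Y_i$. The form $R$
tests the outcome through $\Gamma$ and allows a free restart from any multiple
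of $\mathbf e$. The form $D$ is positive definite, and $D\ge R$.

\begin{lemma}[Positivity under arbitrary switching]
\label{lem:words}
Suppose that $X_1,X_2$ have no corner zero. For $k\in\Z$, let
$F_k\in\{T_0,T_1,T_2,R,D\}$ and $0<\mu_{k+1}\le\rho_2\mu_k$. Then
\[
\sum_{k\in\Z}\mu_kF_k(y_k,y_{k-1})>0
\]
for every nonzero finitely supported sequence $(y_k)$ in $\R^{10}$.
\end{lemma}

\begin{proof}
We may replace each $D$ by $R$, and we may assume that $F_k=R$ for large $|k|$.
The sum then splits into blocks, one for each two consecutive occurrences of $R$.
After a shift of the index, let these be at $0$ and $m+1$, and let $F_k=T_{i_k}$
for $1\le k\le m$. The block equals $E+\mu_{m+1}\Gamma(y_m)$, where
\[
E=\sum_{k=0}^m\mu_k|d_k|^2,\qquad d_0=y_0-y_0^{(10)}\mathbf e,\qquad
d_k=y_k-\theta Y_{i_k}y_{k-1}\quad(k\ge1).
\]
It suffices to show that the block is positive unless $y_0=\dots=y_m=0$.

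Solving the recursion gives
$y_m=y_0^{(10)}\theta^mY_{i_m}\cdots Y_{i_1}\mathbf e+d$, where
$|d|\le\sum_{k=0}^m(2\rho_2)^{-(m-k)/2}|d_k|$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:error}
\mu_{m+1}|d|^2\le E\sum_{k=0}^m\frac{\mu_{m+1}}{\mu_k}(2\rho_2)^{-(m-k)}\le2\rho_2E .
\end{equation}
Moreover,
\[
y_m^{(1)}=\chi\theta^my_0^{(10)}+d^{(1)},\qquad y_m^{(10)}=\theta^my_0^{(10)}+d^{(10)},
\]
where $\chi$ is the $(1,1)$ entry of a possibly empty product of $X_1$ and $X_2$.
It is a nonzero integer, so
$|y_m^{(10)}|\le|y_m^{(1)}|+|d^{(1)}|+|d^{(10)}|$, and therefore
$(y_m^{(10)})^2\le2(y_m^{(1)})^2+4|d|^2$. Together with \eqref{eq:error}, this yields
\[
E+\mu_{m+1}\Gamma(y_m)\ge\frac E2+\frac{\mu_{m+1}}{16\rho_2}\bigl(y_m^{(1)}\bigr)^2 .
\]
If the right-hand side is zero, then all $d_k$ vanish and $\chi\theta^my_0^{(10)}=0$.
Hence $y_0=\dots=y_m=0$.
\end{proof}

The next lemma turns the ratios of the multiplier into a switching signal. The idea
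is to add auxiliary variables whose squares are counted at two consecutive times,
so that their stiffness depends on the ratio of the two weights. We put
$\nu=\rho_1/(\rho_2-\rho_1)$.

\begin{lemma}[The multiplier as a switch]
\label{lem:switch}
Let $G_1,G_2$ be rational quadratic forms on $\R^m\times\R^m$. One can compute
a rational quadratic form $W$ on $\R^{3m}\times\R^{3m}$ and, for
$\rho\in\{0,\rho_1,\rho_2\}$, quadratic forms $G^\rho$, positive numbers $h_j(\rho)$
and linear forms $\ell_j$, $1\le j\le2m$, with the following properties. First,
$G^{\rho_1}=G_1$, $G^{\rho_2}=G_2$ and
\begin{equation}
\label{eq:G0}
G^0(u,w)\ge(1+\nu)G_1(u,w)-\nu G_2(u,w)-|u|^2-|w|^2 .
\end{equation}
Second, if $r_1,\dots,r_{N-1}\in\{\rho_1,\rho_2\}$ and
$v_k=(u_k,\alpha_k)\in\R^m\times\R^{2m}$, then, with the convention $r_N=0$,
\begin{equation}
\label{eq:switch}
J(r,v)=\sum_{k=1}^N\mu_k\Biggl[G^{r_k}(u_k,u_{k-1})
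+\sum_{j=1}^{2m}h_j(r_k)\Bigl(\alpha_k^{(j)}
-\frac{\ell_j(u_k,u_{k-1})}{h_j(r_k)}\Bigr)^2\Biggr].
\end{equation}
\end{lemma}

\begin{proof}
By completing squares, write $G_2-G_1=\sum_{j=1}^{2m}c_j\ell_j^2$ with rational
numbers $c_j$ and rational linear forms $\ell_j$. For an integer $K>\max_j|c_j|$,
let $h_j$ be the affine function with
\[
h_j(\rho_1)=\frac1K,\qquad h_j(\rho_2)=\frac1{K-c_j},
\]
and let $h_j'$ be its slope. Then $h_j(0)=K^{-1}\bigl(1-\nu c_j/(K-c_j)\bigr)$, which
is positive for large $K$. Put
\[
G^\rho=G_1+\sum_j\Bigl(K-\frac1{h_j(\rho)}\Bigr)\ell_j^2 .
\]
Clearly $G^{\rho_1}=G_1$ and $G^{\rho_2}=G_2$. As $K\to\infty$, we have
$K-1/h_j(0)\to-\nu c_j$, and so $G^0\to G_1-\nu(G_2-G_1)$. Hence \eqref{eq:G0} holds
for large $K$. Nonnegativity of a rational quadratic form is decidable, so a suitable
$K$ is found by trying successive integers. Define
\begin{multline*}
W\bigl((u,\alpha),(w,\xi)\bigr)=G_1(u,w)\\
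+\sum_j\Bigl[K\ell_j(u,w)^2-2\alpha^{(j)}\ell_j(u,w)
+h_j(0)(\alpha^{(j)})^2+h_j'(\xi^{(j)})^2\Bigr].
\end{multline*}
The coefficient of $(\alpha_k^{(j)})^2$ in $J(r,v)$ is
$\mu_kh_j(0)+\mu_{k+1}h_j'=\mu_kh_j(r_k)$ for $k<N$, and $\mu_Nh_j(0)$ for $k=N$.
Completing the square in $\alpha_k^{(j)}$ gives \eqref{eq:switch}.
\end{proof}

It remains to pack the five forms into two, and to control the last term $G^0$.

\begin{theorem}[Encoding of matrix products in a kinetic energy]
\label{thm:main}
Let $\rho_1<\rho_2$ be rational. From two $9\times9$ integer matrices $X_1,X_2$ one can
compute a rational quadratic form $W$ on $\R^{90}\times\R^{90}$ such that:
\begin{enumerate}
\item[(i)] if $X_1,X_2$ have no corner zero, then $W$ satisfies the strict Legendre
condition for $(P_0)$ and for $(Q)$;
\item[(ii)] if they have a corner zero, then $W$ violates the Legendre condition for $(Q)$.
\end{enumerate}
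\end{theorem}

\begin{proof}
Write $u=(u^{[1]},u^{[2]},u^{[3]})\in(\R^{10})^3$, with the bracketed index read
modulo $3$, and define
\begin{align*}
H(u,w)&=T_1(u^{[1]},w^{[3]})+T_0(u^{[2]},w^{[1]})+D(u^{[3]},w^{[2]}),\\
G_2(u,w)&=T_2(u^{[1]},w^{[3]})+R(u^{[2]},w^{[1]})+T_0(u^{[3]},w^{[2]}).
\end{align*}
Both forms couple $u^{[i]}$ only with $w^{[i-1]}$. Consequently, a sum
$\sum_k\mu_k\Phi_k(u_k,u_{k-1})$ with $\Phi_k\in\{H,G_2\}$ splits into three sums of the
kind in Lemma~\ref{lem:words}, one for each of the sequences $y_k=u_k^{[k+j]}$,
$j=0,1,2$.

Note that $H\ge0$. Suppose that $H(w_k,w_{k-1})=0$ for $k=1,2,3$. The terms $D$ give
$w_1^{[3]}=w_2^{[3]}=w_3^{[3]}=0$ and $w_2^{[2]}=0$. The terms $T_1$ then give
$w_2^{[1]}=w_3^{[1]}=0$, and a term $T_0$ gives $w_3^{[2]}=0$. Thus $w_2=w_3=0$.
It follows that the nonnegative form $\sum_{k=1}^3\rho_1^{k-3}H(w_k,w_{k-1})$ dominates
a positive multiple of $|w_2|^2+|w_3|^2$. By trying successive integers we therefore find
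$M\ge1$ such that, for all $w_0,\dots,w_3\in\R^{30}$,
\begin{multline}
\label{eq:M}
(M-1)\sum_{k=1}^3\rho_1^{k-3}H(w_k,w_{k-1})\\
\ge\nu G_2(w_3,w_2)+|w_3|^2+|w_2|^2+\rho_1H(0,w_3).
\end{multline}
Let $W$ be the form given by Lemma~\ref{lem:switch} for $m=30$, $G_1=MH$ and $G_2$.

(i) Let $(r,v)$ be a test pair for $(P_0)$ with $v_k=(u_k,\alpha_k)$ and $v\ne0$.
By Remark~\ref{rem:vertex}, we may assume that all ratios lie in $\{\rho_1,\rho_2\}$.
If $u=0$, then $J(r,v)>0$ by \eqref{eq:switch}, so let $u\ne0$. Extend $(u_k)$ to $\Z$
by zero, and extend $(\mu_k)$ by $\mu_{k+1}=\rho_1\mu_k$ for $k\le0$ and $k\ge N$.
Put $\Phi_k=H$ if $\mu_{k+1}=\rho_1\mu_k$, and $\Phi_k=G_2$ otherwise. In particular,
$\Phi_k=H$ for $k\ge N-2$. From \eqref{eq:switch}, \eqref{eq:G0} and $H\ge0$ we get
\begin{multline*}
J(r,v)\ge\sum_{k\le N}\mu_k\Phi_k(u_k,u_{k-1})
+(M-1)\sum_{k=N-2}^N\mu_kH(u_k,u_{k-1})\\
-\mu_N\bigl(\nu G_2(u_N,u_{N-1})+|u_N|^2+|u_{N-1}|^2\bigr).
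\end{multline*}
By \eqref{eq:M} with $w_k=u_{N-3+k}$, the last two terms add up to at least
$\mu_{N+1}H(0,u_N)$. Hence
\[
J(r,v)\ge\sum_{k\in\Z}\mu_k\Phi_k(u_k,u_{k-1}),
\]
and this is positive by Lemma~\ref{lem:words}. Finally, a test pair for $(Q)$ becomes
one for $(P_0)$, with the same value of $J$, when we append two zero vectors
and two ratios $\rho_1$.

(ii) Let the $(1,1)$ entry of $X_{i_p}\cdots X_{i_1}$ vanish. Take $N=3p+3$ and
\[
r_{3l+1}=\rho_{i_l}\quad(1\le l\le p),\qquad r_{3l+2}=\rho_1\quad(1\le l<p),
\]
with $r_k=\rho_2$ for all other $k<N$. Let $u_k^{[k]}=y_k$, and let the other two
components of $u_k$ be zero. In \eqref{eq:switch}, the form acting on $(y_k,y_{k-1})$
is then $R$ for $k=2$ and $k=3p+2$. For $3\le k\le3p+1$ it is a positive multiple of
$T_{j_k}$, where $j_{3l+1}=i_l$ and all other $j_k$ are $0$. Put
\[
y_2=\mathbf e,\qquad y_k=\theta Y_{j_k}y_{k-1}\quad(3\le k\le3p+1),
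\]
and $y_k=0$ otherwise. Choose the $\alpha_k$ so that the squares in \eqref{eq:switch}
vanish. Since $u_{N-1}=u_N=0$, we have $v_N=0$, and $(r,v)$ is a test pair for $(Q)$.
As $R(\mathbf e,0)=0$, only the term $k=3p+2$ survives. Since $y_{3p+1}^{(1)}=0$ and
$y_{3p+1}^{(10)}=\theta^{3p-1}$, we conclude that
\[
J(r,v)=\mu_{3p+2}\,\Gamma(y_{3p+1})=-\frac{\mu_{3p+2}\,\theta^{6p-2}}{16\rho_2}<0 .
\qedhere
\]
\end{proof}

\begin{corollary}[Undecidability of existence]
\label{cor:main}
Let $\rho_1<\rho_2$ be rational and $n\ge90$. Consider either $(P)$ with $f=f_0$, or
$(Q)$ with $f=f_*$. For each of the following statements, there is no algorithm that
decides it from a given quadratic form $W$ with integer coefficients:
\begin{enumerate}
\item[(a)] a minimizer exists for every $a<b-\tau$ and all data;
\item[(b)] with zero data, a minimizer exists for every $a<b-\tau$;
\item[(c)] with zero data, $x\equiv0$ is a minimizer for every $a<b-\tau$;
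\item[(d)] with zero data, $z_x(b)$ is sequentially weakly lower semicontinuous
for every $a<b-\tau$.
\end{enumerate}
For {\rm(b)} and {\rm(c)}, this remains true if only $C^2$ trajectories are admitted.
\end{corollary}

\begin{proof}
Take $W$ from Theorem~\ref{thm:main}, clear its denominators, and add the squares of
the $n-90$ remaining undelayed velocities. Conclusions (i) and (ii) of that theorem are
unaffected. If there is no corner zero, then (a)--(d) hold by
Theorem~\ref{thm:exist}(i)--(ii). If there is one, they all fail by
Theorem~\ref{thm:exist}(iii), whose proof uses only smooth variations.
The result follows from Theorem~\ref{thm:corner}.
\end{proof}

\begin{remark}
Along the trajectory $x\equiv0$ in (c), the derivatives $\partial_2L,\dots,\partial_5L$
vanish. It therefore satisfies the Euler--Lagrange equations of \cite{SMT}, and also the
additional hypotheses of the DuBois--Reymond and Noether theorems proved there.
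\end{remark}

\begin{remark}
Both the delay and the variable friction are needed. For $\tau=0$, the Legendre condition
is $W(p,p)\ge0$. For $\rho_1=\rho_2$, the condition for $(P)$ and $(P_0)$ is
Theorem~\ref{thm:P}(c). By Plancherel's theorem, the condition for $(Q)$ then says that
the Hermitian extension of $W$ satisfies $W(p,\zeta p)\ge0$ for $p\in\mathbb C^n$ and
$|\zeta|^2=\rho_2$. For rational $W$ and $\rho_2$, these statements are decidable
by Tarski's theorem \cite{Tarski}.
\end{remark}

\begin{remark}
Corollary~\ref{cor:main} concerns all initial times together. By Remark~\ref{rem:vertex},
the test pairs of a given length can be checked with finitely many matrices. What
cannot be computed is a bound for the length at which the Legendre condition first fails.
We have not optimized the number $90$, and we leave open the decidability
for $2\le n<90$.
\end{remark}


\section{Illustrative examples}
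\label{sec:ex}

Let $\tau=1$. Consider first the scalar problem $(P)$ with
\[
\dot z(t)=\dot x(t)^2+\dot x(t)\dot x(t-1)-\kappa z(t).
\]
The kinetic energy is indefinite, and \eqref{eq:scalar} reads $e^{\kappa}\le1$.
By Theorems~\ref{thm:exist} and \ref{thm:scalar}, a minimizer exists on every interval
and for all data if $\kappa\le0$. For any $\kappa>0$, the infimum is $-\infty$ on all
sufficiently long intervals.

Next we show that constant frictions do not decide $(Q)$ when $n=2$. Take
$\kappa_2=-\kappa_1=\log2$, so that $\rho_1=1/2$ and $\rho_2=2$, and let
\[
W(p,q)=3p_2^2+3p_2q_1+3q_1^2-p_1^2-q_2^2 .
\]
For $v_k=(\xi_k,\zeta_k)$ with $v_0=v_N=0$, regrouping gives
\[
J(r,v)=\sum_{k=1}^N\mu_k\Bigl[(3-r_k)\zeta_k^2+3\zeta_k\xi_{k-1}
+\Bigl(3-\frac1{r_{k-1}}\Bigr)\xi_{k-1}^2\Bigr],
\]
where the values given to $r_0$ and $r_N$ are irrelevant. If all ratios equal
$\rho\in[1/2,2]$, each bracket is positive definite, because
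\[
(3-\rho)\Bigl(3-\frac1\rho\Bigr)=10-3\Bigl(\rho+\frac1\rho\Bigr)\ge\frac52>\frac94 .
\]
So, for each constant $\kappa\in[-\log2,\log2]$, problem $(Q)$ with
$\dot z=W[x]-\kappa z$ has a minimizer on every interval and for all data.

On the other hand, $r=(1/2,2)$, $v_1=(1,0)$, $v_2=(0,-1)$ and $v_3=0$ give
$J(r,v)=-1+\frac32-1<0$. This is akin to the familiar fact that an annulus need not be
a spectral set for a bilateral shift whose weights lie between its radii \cite{Shields}.
By Theorem~\ref{thm:exist}(iii), problem $(Q)$ with
\[
\dot z=W[x]+f_*(z)=W[x]-(\log4)\log\Bigl(2\cosh\frac z2\Bigr)
\]
has infimum $-\infty$ for all data as soon as $b-a\ge3$, although its friction
never leaves $[-\log2,\log2]$.


\end{document}
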